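# Sharp Step Complexity of Higher-Order Langevin Dynamics for Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Langevin dynamics (HOLD) are diffusion models in which noise reaches the data through a chain of $n-1$ auxiliary variables. The critically-damped version, HOLD++, has a forward convergence rate that grows with $n$, yet its best reported samples come from $n=3$. This work determines what the order costs at sampling time. Assume exact scores, a small fixed total variation error, and data with detail down to scale $\sigma$. We prove that the Euler–Maruyama sampler with equal steps needs $\Theta(\sigma^{-\max\{2,\,2n-3\}/(2n-1)})$ steps. The exponent is uniquely minimized at $n=3$, whatever the damping parameters. For $n\ge3$, even the best time grid needs $\Theta(\sigma^{-(2n-5)/(2n-1)})$ steps, whereas polylogarithmically many suffice for $n\le2$. The obstruction comes from discretizing the known linear drift. Integrating that drift exactly requires no retraining and lowers the equal-step cost to $\Theta(\sigma^{-2/(2n-1)})$, which improves with every order.

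## 1 Introduction

Diffusion models generate samples by simulating the time reversal of a process that turns data into noise (Ho et al., 2020; Song et al., 2021). Critically-damped Langevin dynamics (CLD) smooths this process with a velocity variable (Dockhorn et al., 2022). HOLD lengthens the chain, with the expectation that smoother paths can be simulated in fewer steps (Shi & Liu, 2024). Sterling & Bugallo (2024) critically damp the third-order system and leave open how order trades against computational cost.

Sterling et al. (2025) introduce HOLD++, which critically damps every order $n$ and attains the forward rate $\sqrt{2n-3}$. By this measure, higher orders are always better. Their experiments, which use the Euler–Maruyama (EM) sampler, show something different: order three is best, order two is next, and order seven fails. One may ask whether better parameters, training, or time grids would let the higher orders win.

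We show that, in the worst case at fine resolution, they would not. The contributions are the following:

- The number of equal EM steps needed at resolution $\sigma$ is determined up to constants for every order and all fixed parameters. Order three is the unique optimum.
- The same question is settled over all time grids for $n\ge3$. This gives an exponential separation, in $\log(1/\sigma)$, from $n\le2$.
- For equal EM steps and $n\ge3$, the dependence on dimension $d$ and accuracy $\varepsilon$ is shown to be of order $\sqrt d/\varepsilon$ as $\sigma\to0$.
- If the linear drift is expanded to Taylor degree $r$, the best order for equal steps is $r+2$. If it is integrated exactly, the barrier disappears.

| Order $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| EM, equal steps | 2 | 2/3 | **3/5** | 5/7 | 7/9 | 9/11 | 11/13 |
| EM, best grid | 0 | 0 | 1/5 | 3/7 | 5/9 | 7/11 | 9/13 |
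| Exact drift, equal steps | 2 | 2/3 | 2/5 | 2/7 | 2/9 | 2/11 | 2/13 |

*Table 1: Exponent of $1/\sigma$ in the necessary and sufficient number of steps. Zero means at most polylogarithmic.*

Section 2 reviews earlier work, and Section 3 introduces the two sources of error for $n=1$. Section 4 proves the upper bound. Section 5 states the main results, whose lower bounds are proven in Section 6. Section 7 compares them with the reported experiments, and Section 8 concludes.

## 2 Related Works

For $n=1$, Chen, Lee & Lu (2023) give step counts that are linear in the inverse early-stopping time on uniform grids and polylogarithmic on geometric grids. In their bounds, EM and the exponential integrator differ only by a mild additive term. Benton et al. (2024) improve the dimension dependence. Li & Yan (2025) obtain first-order total variation bounds by comparing densities step by step, and Lemma 1 below is in that spirit. We claim no novelty for the $n=1$ upper bounds.

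For $n=2$, Chen, Chewi et al. (2023) and Conforti et al. (2025) prove guarantees by relative entropy methods. The former also give a path-space lower bound, which does not lower bound the error of the final sample. Strasman et al. (2025) prove a Wasserstein bound of order $\sqrt h$ for EM with step $h$, with data-dependent constants. We know of no earlier matching bounds for $n\ge3$, or of a result that singles out an order. The query lower bounds of Xun & Price (2026) concern dimension dependence for arbitrary algorithms, whereas ours concern resolution for a specified sampler.

The closest work on general orders is Sterling et al. (2026). They show that, in continuous time, the score reaches the data variable through a low-pass filter whose kernel starts like $t^{n-1}$. The same factor appears here, but the loss of detail that we prove is caused by discretization.

Several of our tools are borrowed. The anisotropic scaling of Section 4 is standard for noise propagating along a chain (Delarue & Menozzi, 2010). The inadequacy of Euler approximations for such systems is known in parameter estimation (Pokern et al., 2009; Iguchi et al., 2024). Exact integration of linear terms underlies the samplers of Dockhorn et al. (2022), Zhang & Chen (2023), and Shi & Liu (2024). What is new here is the sharp cost with and without it.

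## 3 The Simple Case, $n=1$

Let $dx_t=-\xi x_t\,dt+\sqrt{2\xi}\,dw_t$, and suppose that the data has been smoothed by a Gaussian of variance $\sigma^2$. At time $t$, the law of $x_t$ is a mixture of Gaussians with variance of order $\tau=t+\sigma^2$. A reverse EM step of length $h$ makes two errors.

The first comes from freezing the score. It costs order $(h/\tau)^2$ in total variation, by the following lemma, which is proven in Appendix A. We write $\mathrm{TV}(X,Y)$ for the distance between the laws of $X$ and $Y$.

**Lemma 1.** *Let $X=Z+W$ in $\mathbb R^{\bar d}$, where $W\sim\mathcal N(0,I)$ is independent of $Z$, and let $\psi$ be the score of $X$. For every matrix with $\|A\|\le1/2$,*
$$\mathrm{TV}\big(X+A\psi(X),\;Z+(I+A)^{-1}W\big)\le(64\,\bar d\,\|A\|)^2 .$$

The second error comes from replacing $e^{\xi h}$ by $1+\xi h$. This moves the sample by order $h^2$. The mixture components have width $\tau^{1/2}$, so the cost is $h^2/\tau^{1/2}$, which is negligible beside $h^2/\tau^2$.

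At order $n$, the narrowest width becomes $\tau^{n-1/2}$. The second cost is then $h^2/\tau^{n-1/2}$, which dominates exactly when $n\ge3$. The following sections make this comparison rigorous and show that no time grid can make the second error cancel.

## 4 Methods

Fix $n\ge1$ and positive parameters $\gamma_1,\dots,\gamma_{n-1},\xi,\alpha,T$. We use units in which the stationary variance $L^{-1}$ equals one, and write $d$ for the data dimension. The forward process is
$$dx_t=Fx_t\,dt+g\,e_n\,dw_t,\qquad F=\sum_{i=1}^{n-1}\gamma_i(E_{i,i+1}-E_{i+1,i})-\xi E_{n,n},\qquad g=\sqrt{2\xi}.$$
Here $e_i$ is the standard basis of $\mathbb R^n$, $E_{i,j}=e_ie_j^T$, and these objects act on $(\mathbb R^d)^n$ through $\otimes I_d$. The first block of $x_0$ is the data $q_0$, and the other blocks are independent $\mathcal N(0,\alpha I_d)$ vectors. HOLD++ is the case $\gamma_{n-i}^2=(2n-3)(n^2-i^2)/(4i^2-1)$ and $\xi=n\sqrt{2n-3}$.

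Let $p_t$ be the density of $x_t$, and let $s(x,t)$ be the last block of $\nabla\log p_t(x)$. This is the exact minimizer of the HOLD++ training loss. For $r\in\{1,2,\dots,\infty\}$, put $M_r(h)=\sum_{j=0}^r(-hF)^j/j!$.

> **Algorithm 1: Reverse sampler with drift degree $r$**
>
> **Input:** a grid $0=t_0<\dots<t_N=T$ with steps $h_k=t_k-t_{k-1}$, and a state $X_N$.
>
> For $k=N,\dots,1$, draw $\zeta_k\sim\mathcal N(0,I_d)$ and set
> $$X_{k-1}=M_r(h_k)X_k+e_n\big(g^2h_k\,s(X_k,t_k)+g\sqrt{h_k}\,\zeta_k\big).$$
> **Output:** the first block $\hat q$ of $X_0$.

The case $r=1$ is EM, and $r=\infty$ uses the exact matrix $e^{-hF}$. Every $r$ costs one score evaluation per step. We assume that $M_r(h)$ is invertible for $0\le h\le T$. Since $F+F^T\preceq0$, this is automatic for $r\in\{1,\infty\}$. It is also automatic for all $r$ when $F$ has real eigenvalues, as in HOLD++.

**Definition 1.** For $0<\sigma\le1/2$, let $\mathcal P_\sigma$ be the set of laws of $q_0=z+\sigma\zeta$, where $\mathbb E|z|^2\le d$ and $\zeta\sim\mathcal N(0,I_d)$ is independent of $z$. Let $N_{\rm best}(\sigma,\varepsilon)$ be the least $N$ for which some grid gives $\mathrm{TV}(\hat q,q_0)\le\varepsilon$ for every law in $\mathcal P_\sigma$, starting from $X_N\sim p_T$. Define $N_{\rm unif}(\sigma,\varepsilon)$ in the same way, with equal steps.

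Constants $c,C>0$ depend only on $n$, $r$ and the fixed parameters, and may change from line to line. The same holds for $O(\cdot)$ unless stated otherwise. The relevant time scale is
$$t_*=\sigma^{2/(2n-1)}.$$

Given $z$, the state $x_t$ is Gaussian with mean $a_tz$ and covariance $\Sigma_t$, where
$$a_t=e^{tF}e_1,\qquad \Sigma_t=e^{tF}\Sigma_0e^{tF^T}+\Gamma_t,\qquad \Gamma_t=g^2\int_0^te^{yF}e_ne_n^Te^{yF^T}dy,$$
and $\Sigma_0=\operatorname{diag}(\sigma^2,\alpha,\dots,\alpha)$.

For $0<\tau\le T+1$, define $D_\tau=\operatorname{diag}(\tau^{n-1},\dots,\tau,1)$ and the submultiplicative norm $\|B\|_\tau=\|D_\tau^{-1}BD_\tau\|$. The conjugated matrix has entries $\tau^{i-j}B_{ij}$. Therefore
$$|B_{1j}|\le\tau^{j-1}\|B\|_\tau,\qquad\text{and}\qquad \|B\|_\tau\le C\|B\|/\tau\ \text{ if }B_{ij}=0\text{ for }j>i+1. \tag{1}$$
In particular, $\|M_r(h)-I\|_\tau$ and $\|e^{hF}-I\|_\tau$ are at most $e^{Ch/\tau}-1$.

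**Lemma 2.** *If $t\le T$ and $0<\tau\le t+t_*$, then $\Sigma_t\succeq c\,\tau D_\tau^2$.*

*Proof.* The matrix $F_\tau=\tau D_\tau^{-1}FD_\tau$ extends continuously to $\tau=0$. It is tridiagonal with superdiagonal $(\gamma_i)$, so $e_n,F_\tau e_n,\dots,F_\tau^{n-1}e_n$ are linearly independent. Hence
$$\tau^{-1}D_\tau^{-1}\Gamma_\tau D_\tau^{-1}=g^2\int_0^1e^{yF_\tau}e_ne_n^Te^{yF_\tau^T}dy$$
is positive definite and continuous on $[0,T+1]$. This gives $c\tau D_\tau^2\preceq\Gamma_\tau\preceq C\tau D_\tau^2$.

Since $\sigma^2=t_*^{2n-1}$, we have $\Sigma_0\succeq ct_*D_{t_*}^2\succeq c\Gamma_{t_*}$. It follows that $\Sigma_t\succeq c\Gamma_{t+t_*}$. The claim follows because $\tau D_\tau^2$ increases with $\tau$. ∎

We also use a standard consequence of Pinsker's inequality. For $n\times n$ matrices $V_1,V_2\succeq I/2$,
$$\mathrm{TV}\big(\mathcal N(\mu_1,V_1\otimes I_d),\mathcal N(\mu_2,V_2\otimes I_d)\big)\le C\big(|\mu_1-\mu_2|+\sqrt d\,\|V_1-V_2\|\big). \tag{2}$$

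**Theorem 1.** *Put $\tau_k=t_{k-1}+t_*$. For every law in $\mathcal P_\sigma$, every grid, and every $j$,*
$$\mathrm{TV}(X_j,x_{t_j})\le\mathrm{TV}(X_N,x_T)+C\sum_{k>j}\left(\frac{d^2h_k^2}{\tau_k^2}+\frac{\sqrt d\,h_k^{r+1}}{\tau_k^{\,n-1/2}}\right).$$
*The last term is absent when $r=\infty$.*

*Proof.* Markov kernels do not increase total variation, so it suffices to bound the error of one step started from $x_{t_k}$. Drop the index $k$, and put $\rho=h/\tau$ and $M=M_r(h)$. We may assume that the summand is below a small constant. The step produces $M\tilde x$, where
$$\tilde x=x_t+M^{-1}e_n\big(g^2h\,s(x_t,t)+g\sqrt h\,\zeta\big).$$

*The score error.* Set $u=g\sqrt h\,\Sigma_t^{-1/2}e_n$ and $\tilde u=g\sqrt h\,\Sigma_t^{-1/2}M^{-1}e_n$. Since $D_\tau e_n=e_n$, Lemma 2 gives $|\Sigma_t^{-1/2}Be_n|\le C\tau^{-1/2}\|B\|_\tau$ for every $B$. Thus $|u|\le C\rho^{1/2}$ and $|\tilde u-u|\le C\rho^{3/2}$. The second bound also holds with $e^{yF}$, $0\le y\le h$, in place of $M^{-1}$. Consequently, the three matrices
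$$A:=\tilde uu^T,\qquad \tilde u\tilde u^T,\qquad \Sigma_t^{-1/2}\Gamma_h\Sigma_t^{-1/2}$$
all equal $uu^T+O(\rho^2)$.

Write $X=\Sigma_t^{-1/2}x_t=Z+W$ with $Z=\Sigma_t^{-1/2}a_tz$. Then $\Sigma_t^{-1/2}\tilde x=X+A\psi(X)+\tilde u\zeta$. By Lemma 1, this is within $Cd^2\rho^2$ of $Z+(I+A)^{-1}W+\tilde u\zeta$ in total variation. Given $z$, the latter is Gaussian with mean $Z$ and covariance $I-uu^T+O(\rho^2)$.

The same description holds for $\Sigma_t^{-1/2}e^{hF}x_{t-h}$, whose conditional covariance is $I-\Sigma_t^{-1/2}\Gamma_h\Sigma_t^{-1/2}$. By (2),
$$\mathrm{TV}(M\tilde x,\;Me^{hF}x_{t-h})\le Cd^2\rho^2 .$$

*The drift error.* We have $Me^{hF}=I+E$, where $\|E\|\le Ch^{r+1}$, and $E=0$ if $r=\infty$. Lemma 2 gives $\|\Sigma_{t-h}^{-1/2}\|\le C\tau^{1/2-n}$. Condition on $z$ and whiten by $\Sigma_{t-h}^{-1/2}$. Applying $I+E$ then changes the mean by $O(h^{r+1}\tau^{1/2-n}|z|)$ and the covariance by $O(h^{r+1}\tau^{1/2-n})$. By (2) and $\mathbb E|z|\le\sqrt d$,
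$$\mathrm{TV}\big((I+E)x_{t-h},\,x_{t-h}\big)\le C\sqrt d\,h^{r+1}\tau^{1/2-n}.$$
Adding the two errors completes the proof. ∎

Starting from $\mathcal N(0,I)$ instead of $p_T$ contributes only the first term of Theorem 1. This is the term that critical damping is designed to reduce.

## 5 Optimality of Order Three

A higher order lengthens the window $[0,t_*]$ in which fine detail is generated, which permits longer steps. It also gives the drift error more time to accumulate. The next theorem locates the balance.

**Theorem 2.** *There is $\varepsilon_0>0$, independent of $d$, such that the following hold as $\sigma\to0$ for each fixed $d$ and $0<\varepsilon\le\varepsilon_0$. The implied constants may depend on $d$ and $\varepsilon$.*

1. *For all $n$ and $r$,*
$$N_{\rm unif}=\Theta\Big(\sigma^{-\frac{\max\{2,\,(2n-3)/r\}}{2n-1}}\Big).$$
2. *If $n\le r+1$, then $N_{\rm best}=O(\log^2(1/\sigma))$. If $n\ge r+2$, then*
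$$N_{\rm best}=\Theta\Big(\sigma^{-\frac{2n-2r-3}{r(2n-1)}}\Big).$$

*For finite $r$, the exponent in part 1 is uniquely minimized at $n=r+2$. For EM, this is $n=3$.*

*Proof.* The lower bounds are Theorem 4 below, with $\varepsilon_0=\delta/10$.

For equal steps $h\le t_*$, sum the bound of Theorem 1 and use $t_*^{3/2-n}=t_*/\sigma$. This gives
$$\mathrm{TV}(\hat q,q_0)\le C\left(\frac{d^2h}{t_*}+\frac{\sqrt d\,h^rt_*}{\sigma}\right). \tag{3}$$
For $n=1$, the drift errors sum to $O(\sqrt d\,h^r)$, which the first term absorbs. Part 1 follows.

For part 2, divide the range of $t+t_*$ into $J=O(\log(1/\sigma))$ blocks $[2^jt_*,2^{j+1}t_*]$, truncating the last one. Use $N_j$ equal steps in block $j$. With $\kappa=n-r-3/2$, that block contributes at most
$$C\big(d^2/N_j+\sqrt d\,N_j^{-r}(2^jt_*)^{-\kappa}\big).$$
If $n\le r+1$, the second term is absent or $\kappa<0$, and we take $N_j=KJ$. Otherwise $\kappa>0$, and we take
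$$N_j=\big\lceil KJ+K(2^{j/2}t_*)^{-\kappa/r}\big\rceil.$$
In both cases the total error is $O(d^2/K)$, which is at most $\varepsilon$ for a large integer $K$. The step counts are $O(KJ^2)$ and $O(KJ^2+Kt_*^{-\kappa/r})$, respectively.

Finally, the exponent in part 1 decreases for $n\le r+1$ and increases for $n\ge r+2$. At these two orders it equals $2/(2r+1)$ and $(2r+1)/(r(2r+3))$. The second is smaller, because $(2r+1)^2<2r(2r+3)$. ∎

For EM, the leading term of (3) is also sharp in dimension and accuracy. The proof is in Appendix C.

**Theorem 3.** *Let $r=1$ and $n\ge3$. For every $d$ and $0<\varepsilon\le\varepsilon_0$, and all $\sigma$ below a threshold depending on them,*
$$c\,\frac{\sqrt d}{\varepsilon}\,\sigma^{-\frac{2n-3}{2n-1}}\le N_{\rm unif}(\sigma,\varepsilon)\le C\,\frac{\sqrt d}{\varepsilon}\,\sigma^{-\frac{2n-3}{2n-1}}.$$

In both theorems the parameters of the dynamics are arbitrary, but they stay fixed as $\sigma\to0$. The constants, including $\varepsilon_0$, depend on those parameters and have not been optimized.

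## 6 The Lower Bound

Large local errors do not by themselves give a lower bound, since they might cancel on a carefully chosen grid. We instead exhibit a feature that the sampler cannot create. Let $\varphi$ be the standard normal density, and define
$$\pi_\sigma(q)=\varphi(q)\big(1+\delta\sin(q_1/\sigma)\big),\qquad 0<\delta\le1/2 .$$

**Theorem 4.** *There are constants $\delta,c_0,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the law $\pi_\sigma$ belongs to $\mathcal P_\sigma$, and Algorithm 1 has error $\mathrm{TV}(\hat q,q_0)>\delta/10$ on it in each of these cases:*

- *(a) the steps are equal and $N\le c_0/t_*$;*
- *(b) the steps are equal, $r<\infty$, and $N^r\le c_0\,t_*/\sigma$;*
- *(c) the grid is arbitrary, $r<\infty$, and $N^r\le c_0\,t_*^{r+1}/\sigma$.*

*This holds both for $X_N\sim p_T$ and for $X_N\sim\mathcal N(0,I)$.*

The target does not depend on the grid, so the bound also covers grids tuned to the data.

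The target is a product measure, so the sampler treats its coordinates independently. We may therefore take $d=1$. To check that $\pi_\sigma\in\mathcal P_\sigma$, put $\nu=1-\sigma^2$ and give $z$ the density
$$\mathcal N(z;0,\nu)\big(1+\delta e^{1/(2\nu)}\sin(z/(\nu\sigma))\big).$$
This is nonnegative because $e^{2/3}<2$, and its second moment is $\nu$. Under the Gaussian factor alone, $z\mid q_0\sim\mathcal N(\nu q_0,\nu\sigma^2)$. Averaging the sine under this conditional law shows that $q_0$ has density $\pi_\sigma$.

### 6.1 From the Data to Small Kicks

Let $S_t$ be the covariance of the forward process with data $\mathcal N(0,1)$. Then $cI\preceq S_t\preceq CI$ on $[0,T]$. For that process, $q_0\mid x_t\sim\mathcal N(m_t^Tx_t,v_t)$, where
$$m_t=S_t^{-1}a_t,\qquad v_t=1-a_t^Tm_t .$$
Put $b_t=e_n^Tm_t$. For the data $\pi_\sigma$, Bayes' rule gives
$$p_t(x)=\mathcal N(x;0,S_t)\Big(1+\delta e^{-v_t/(2\sigma^2)}\sin(m_t^Tx/\sigma)\Big). \tag{4}$$
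Write $m_k,v_k,b_k$ for the values at $t_k$. Differentiating (4) turns Algorithm 1 into
$$X_{k-1}=P_kX_k+e_n\big(u_k+g\sqrt{h_k}\,\zeta_k\big),\qquad P_k=M_r(h_k)-g^2h_ke_ne_n^TS_{t_k}^{-1},$$
with the nonlinear "kicks"
$$u_k=\frac{\delta g^2h_kb_k}{\sigma}\,e^{-v_k/(2\sigma^2)}\big(\cos(m_k^TX_k/\sigma)+O(\delta)\big). \tag{5}$$
No constant in this section depends on $\delta$.

**Lemma 3.** *For $0<t\le T$,*
$$|b_t|\le Ct^{n-1},\qquad |m_t-e^{-tF^T}e_1|\le Ct^n,\qquad v_t\ge ct^{2n-1}.$$
*Moreover, on every grid and for $0\le k<j\le N$,*
$$|m_k^TP_{k+1}\cdots P_{j-1}e_n|\le Ct_j^{n-1}.$$

*Proof.* From $\dot S_t=FS_t+S_tF^T+g^2e_ne_n^T$, we obtain
$$\dot m_t^T=m_t^TB_t,\qquad B_t=-F-g^2e_ne_n^TS_t^{-1},\qquad \dot v_t=g^2b_t^2, \tag{6}$$
with $m_0=e_1$ and $v_0=0$. Thus $m_t^T=e_1^T\Psi_t$, where $\dot\Psi_t=\Psi_tB_t$ and $\Psi_0=I$.

By (1), $\|\Psi_t\|_\tau\le e^{Ct/\tau}$ and $\|P_i\|_\tau\le e^{Ch_i/\tau}$. The first and last claims follow by bounding the $(1,n)$ entry with (1), using $\tau=t$ and $\tau=t_j$ respectively.

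Since $\dot m_t=-F^Tm_t+O(|b_t|)$, variation of constants gives the second claim. That claim implies
$$b_t=\gamma_1\cdots\gamma_{n-1}\frac{(-t)^{n-1}}{(n-1)!}+O(t^n).$$
Integrating $\dot v_t$ proves the third claim for small $t$, and monotonicity of $v_t$ extends it to $[0,T]$. ∎

For now, let $X_N$ have law $\mathcal N(0,I)$ or $\mathcal N(0,S_T)$. Let $Y_k$ follow the same recursion as $X_k$, with the same start and noise but no kicks. This is a centered Gaussian process, and we denote its output by $\hat y=e_1^TY_0$.

Lemma 3 and $\sigma^2=t_*^{2n-1}$ give a constant $c_1>0$ such that
$$\frac{h_kt_k^{2n-2}}{\sigma^2}e^{-v_k/(4\sigma^2)}\le Cw_k,\qquad w_k:=\frac{h_k}{t_*}e^{-c_1t_k/t_*}. \tag{7}$$
A right Riemann sum of a decreasing function is at most its integral. Hence $\sum_kw_k\le1/c_1$ on every grid.

**Lemma 4.** *There are deterministic numbers with $|\beta_k|\le Cw_ke^{-v_k/(4\sigma^2)}$ such that, for every realization,*
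$$\frac{\hat q-\hat y}{\sigma}=\delta\sum_{k=1}^N\beta_k\cos(m_k^TY_k/\sigma)+O(\delta^2).$$

*Proof.* Subtracting the two recursions gives
$$X_k-Y_k=\sum_{j>k}P_{k+1}\cdots P_{j-1}e_nu_j .$$
By (5), (7) and Lemma 3,
$$|m_k^T(X_k-Y_k)|/\sigma\le C\delta\sum_jw_j\le C\delta .$$
We may therefore replace $X_k$ by $Y_k$ in (5). The formula for $X_0-Y_0$ then gives the claim, with
$$\beta_k=g^2h_kb_k\sigma^{-2}e^{-v_k/(2\sigma^2)}\,e_1^TP_1\cdots P_{k-1}e_n .$$
The bound on $\beta_k$ follows from Lemma 3 and (7). ∎

### 6.2 From Kicks to Their Phases

Each kick is aimed using $m_k^TY_k$, the continuous-time prediction of the final sample. The discrete drift carries the sample to a different place. If the discrepancy has standard deviation much larger than $\sigma$, the kick lands at a random phase of the ripple and has almost no effect on average.

Set $H_k=\sum_{j\le k}h_j^{r+1}$, with $H_k=0$ when $r=\infty$. The following lemma is proven in Appendix B.

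**Lemma 5.** *There is a constant $\bar t>0$ such that, on every grid and whenever $t_k\le\bar t$,*
$$\operatorname{Var}(\hat y\pm m_k^TY_k)\ge cH_k^2-v_k/2 .$$

*Proof of Theorem 4.* Expand $\sin(\hat q/\sigma)$ about $\hat y/\sigma$. Since $\mathbb E\sin(\hat y/\sigma)=0$, Lemma 4 gives
$$\mathbb E\sin(\hat q/\sigma)=\delta\sum_k\beta_k\,\mathbb E\big[\cos(\hat y/\sigma)\cos(m_k^TY_k/\sigma)\big]+O(\delta^2).$$
The expectation in the sum equals
$$\frac12\sum_\pm\exp\left(-\frac{\operatorname{Var}(\hat y\pm m_k^TY_k)}{2\sigma^2}\right).$$
For $t_k\le\bar t$, Lemma 5 bounds this by $\exp\big(v_k/(4\sigma^2)-cH_k^2/\sigma^2\big)$. For $t_k>\bar t$, splitting the exponential in $w_k$ in half shows that these weights sum to at most $Ce^{-c/t_*}$. Therefore
$$\mathbb E\sin(\hat q/\sigma)\le C\delta\big(\Omega+e^{-c/t_*}+\delta\big),\qquad \Omega=\sum_k\frac{h_k}{t_*}\exp\Big(-\frac{c_1t_k}{t_*}-\frac{cH_k^2}{\sigma^2}\Big). \tag{8}$$

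In each of the three cases, $\Omega$ tends to zero with $c_0$, uniformly in $\sigma$ and the grid.

- **(a)** With $y=h/t_*\ge T/c_0$, we have $\Omega\le y/(e^{c_1y}-1)$.
- **(b)** Here $H_k=h^rt_k$, so $H_k/\sigma\ge(T^r/c_0)(t_k/t_*)$. Comparing the right Riemann sum with its integral gives $\Omega\le Cc_0$.
- **(c)** Hölder's inequality gives $H_k\ge t_k^{r+1}/N^r$, so $H_k/\sigma\ge(t_k/t_*)^{r+1}/c_0$. The same comparison gives $\Omega\le Cc_0^{1/(r+1)}$.

Choose $\delta,c_0,\sigma_0$ so small that the bound in (8) is at most $0.2\,\delta$. The target satisfies
$$\mathbb E\sin(q_0/\sigma)=\tfrac\delta2\big(1-e^{-2/\sigma^2}\big)\ge0.49\,\delta .$$
Thus $\mathrm{TV}(\hat q,q_0)\ge0.145\,\delta$ for both Gaussian starts.

Finally, (4) gives $\mathrm{TV}(p_T,\mathcal N(0,S_T))\le\delta e^{-v_T/(2\sigma^2)}$. This is at most $0.04\,\delta$ after decreasing $\sigma_0$, which covers the start from $p_T$. ∎

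## 7 Comparison with Reported Experiments

No new experiments were run. Sterling et al. (2025) sample CIFAR-10 with 250 EM steps. Order three performs best, followed by order two. Order six converges worse than order five, and order seven produces no meaningful images. If their steps are equally spaced, the first row of Table 1 applies. It ranks these orders as $3,2,4,5,6,7$, in agreement with each of those comparisons.

This agreement does not establish the cause of their results. FID differs from total variation, their scores are learned, and constants matter at a fixed resolution.

The theory does suggest a direct test: keep the trained networks and replace $I-hF$ by $e^{-hF}$ in the sampler. Critical damping gives this matrix in closed form. For $n=7$, the change lowers the exponent from $11/13$ to $2/13$. For every $n\ge4$, the modified sampler with equal steps has a smaller exponent than EM on any grid.

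## 8 Conclusion

This work determines the worst-case cost of resolving fine detail with higher-order Langevin dynamics. With equal EM steps, order three is optimal and needs $\Theta(\sigma^{-3/5})$ steps. For $n\ge3$, exact scores, fixed parameter choices and tuned grids cannot make the EM cost subpolynomial. Integrating the linear drift exactly removes this barrier. Open questions include the sharp dependence on $d$ and $\varepsilon$ outside Theorem 3, parameters that vary with $\sigma$, and the probability flow sampler.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- R. Bott, L. Tu. *Differential Forms in Algebraic Topology.* Springer, 1982.
- H. Chen, H. Lee, J. Lu. Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions. ICML, 2023.
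- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.
- F. Delarue, S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.*, 2010.
- T. Dockhorn, A. Vahdat, K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. ICLR, 2022.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- Y. Iguchi, A. Beskos, M. Graham. Parameter inference for degenerate diffusion processes. *Stochastic Process. Appl.*, 2024.
- G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.
- Y. Pokern, A. Stuart, P. Wiberg. Parameter estimation for partially observed hypoelliptic diffusions. *J. R. Stat. Soc. B*, 2009.
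- Z. Shi, R. Liu. Generative modelling with high-order Langevin dynamics. arXiv:2404.12814, 2024.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- B. Sterling, M. Bugallo. Critically-damped third-order Langevin dynamics. arXiv:2409.07697, 2024.
- B. Sterling, C. Gueli, Y. El-Laham, M. Bugallo. Critically-damped higher-order Langevin dynamics for generative modeling. arXiv:2506.21741, 2025.
- B. Sterling, M. Bugallo, T. Tirer. Reducing diffusion model memorization with higher order Langevin dynamics. arXiv:2605.19170, 2026.
- S. Strasman, S. Surendran, C. Boyer, S. Le Corff, V. Lemaire, A. Ocello. Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419, 2025.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Q. Zhang, Y. Chen. Fast sampling of diffusion models with exponential integrator. ICLR, 2023.

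## A Proof of Lemma 1

It suffices to compare expectations of smooth, compactly supported functions with $|f|\le1$. We may assume that $Z$ is bounded. Indeed, if $Z$ is conditioned on growing balls, its law converges in total variation and the scores converge pointwise, so both expectations converge. We may also assume that $0<64\bar d\|A\|\le1$.

Let $V=\operatorname{Cov}(W\mid X)$. Differentiating the density of $X$ gives Tweedie's identities
$$\psi(X)=-\mathbb E[W\mid X],\qquad \nabla\psi(X)=V-I .$$
Since $\psi(x)+x$ is bounded and $\|A\|\le1/2$, the maps $x\mapsto x+\theta A\psi(x)$, $0\le\theta\le1$, form a proper homotopy. Hence $\Phi(x)=x+A\psi(x)$ has degree one. This means that $\int(\chi\circ\Phi)\det\nabla\Phi=\int\chi$ for all smooth, compactly supported $\chi$ (Bott & Tu, 1982, §4).

Take $\chi$ to be $f$ times the density of $Z+(I+A)^{-1}W$. This gives
$$\mathbb Ef\big(Z+(I+A)^{-1}W\big)=\mathbb E\big[f(\Phi(X))R(1)\big],$$
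where
$$R(\theta)=\det(I+\theta A)\,\det\big(I+\theta A(V-I)\big)\,\frac{\varphi\big((I+\theta A)(W+\theta A\psi(X))\big)}{\varphi(W)} .$$
We have $R(0)=1$ and
$$R'(0)=\operatorname{tr}(AV)-W^TAW-W^TA\psi(X).$$
Tweedie's identities show that $\mathbb E[R'(0)\mid X]=0$. It therefore suffices to bound $\mathbb E|R(1)-1-R'(0)|$.

The function $R$ is entire in $\theta$. Put $\eta=1/(32\bar d)$, and consider the complex circle $|\theta|=\varrho:=\eta/\|A\|\ge2$. On it, the argument of $\varphi$ differs from $W$ by at most $\eta(|W|+2|\psi|)$. The ratio of Gaussian densities thus has modulus at most $\exp(\eta(3|W|^2+5|\psi|^2))$.

The inequality $|\det(I+B)|\le e^{\|B\|_*}$, with $\|\cdot\|_*$ the nuclear norm, bounds the product of determinants by $\exp(\eta(2\bar d+\operatorname{tr}V))$. Since $|\psi|^2+\operatorname{tr}V=\mathbb E[|W|^2\mid X]$,
$$\sup_{|\theta|=\varrho}|R(\theta)|\le\exp\Big(\eta\big(2\bar d+3|W|^2+5\,\mathbb E[|W|^2\mid X]\big)\Big).$$
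By convexity and conditional Jensen's inequality, the expectation of the right side is at most
$$e^{1/16}\,\mathbb Ee^{8\eta|W|^2}=e^{1/16}\big(1-\tfrac1{2\bar d}\big)^{-\bar d/2}\le2 .$$
Cauchy's estimates now give
$$\mathbb E|R(1)-1-R'(0)|\le2\sum_{j\ge2}\varrho^{-j}\le4\varrho^{-2}=(64\bar d\|A\|)^2 .\qquad∎$$

## B Proof of Lemma 5

The claim is trivial for $r=\infty$, so let $r$ be finite.

*The covariance stays nondegenerate.* For $(h,t)\in[0,T]^2$, let
$$P=M_r(h)-g^2he_ne_n^TS_t^{-1},\qquad Q=PP^T+g^2he_ne_n^T .$$
Suppose that $h>0$ and $y^TQy=0$. Then $y^Te_n=0$ and $0=y^TP=y^TM_r(h)$, so $y=0$. Since also $Q=I+O(h)$, compactness gives $Q\succeq e^{-Ch}I$.

If $\operatorname{Cov}(Y_k)\succeq\lambda I$ with $\lambda\le1$, it follows that $\operatorname{Cov}(Y_{k-1})\succeq\lambda e^{-Ch_k}I$. Hence $\operatorname{Cov}(Y_k)\succeq cI$ for all $k$.

Put $\ell_k^T=e_1^TP_1\cdots P_k$. The output $\hat y$ equals $\ell_k^TY_k$ plus noise independent of $Y_k$. Therefore
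$$\operatorname{Var}(\hat y\pm m_k^TY_k)\ge c\,|\ell_k\pm m_k|^2 . \tag{9}$$

*The drift errors point in one direction.* Lemma 3 gives $|\ell_{j-1}^Te_n|\le Ct_j^{n-1}$. Thus $\ell_j^T=\ell_{j-1}^TM_r(h_j)+O(h_jt_j^{n-1})$, and
$$\ell_k^T=e_1^T\prod_{j\le k}M_r(h_j)+O(t_k^n).$$
With $G=(-F)^{r+1}/(r+1)!$, we have $M_r(h)=e^{-hF}(I-h^{r+1}G+O(h^{r+2}))$. All factors commute and $H_k\le t_k^{r+1}$, so
$$\prod_{j\le k}M_r(h_j)=e^{-t_kF}\big(I-H_kG+O(t_kH_k)\big).$$
Subtracting the estimate for $m_k$ in Lemma 3 yields
$$\ell_k-m_k=-H_k\big(G^Te_1+O(t_k)\big)+O(t_k^n).$$

The matrix $F$ is invertible. Indeed, $Fx=0$ implies $0=x^TFx=-\xi x_n^2$, and the rows of $F$, read from the bottom, then force $x=0$. Hence $G^Te_1\ne0$.

For $t_k\le\bar t$ with $\bar t$ small, we conclude that $|\ell_k-m_k|^2\ge cH_k^2-Ct_k^{2n}$. The same bound holds for $\ell_k+m_k=2e_1+O(t_k)$. By (9), both variances are at least $cH_k^2-Ct_k^{2n}$. Since $v_k\ge ct_k^{2n-1}$, decreasing $\bar t$ makes the subtracted term at most $v_k/2$. ∎

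## C Proof of Theorem 3

Put $\Lambda=\sqrt d\,ht_*/\sigma$. Since $n\ge3$, the ratio $h/t_*=\Lambda t_*^{n-5/2}/\sqrt d$ tends to zero with $\sigma$ whenever $\Lambda$ is bounded. The upper bound therefore follows from (3), with $\Lambda$ a small multiple of $\varepsilon$.

For the lower bound, take $N=N_{\rm unif}(\sigma,\varepsilon)$. Theorem 4(b) gives $\Lambda\le C\sqrt d$. Pass to a sequence $\sigma\to0$ along which $\Lambda$ tends to its limit superior $\Lambda_0$. We must show that $\Lambda_0\le C\varepsilon$.

Use the data $\mathcal N(\mathbf 1,\sigma^2I_d)\in\mathcal P_\sigma$. Fix $U\ge1$ and let $K=\lceil Ut_*/h\rceil$. Below, $o(1)$ refers to $\sigma\to0$ with $U$ and $d$ fixed. Theorem 1 gives
$$\mathrm{TV}(X_K,x_{t_K})\le C\Lambda_0U^{3/2-n}+o(1).$$
At this cost, restart the sampler from $X_K\sim p_{t_K}$. Its output coordinates are then independent, identically distributed Gaussians.

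In each coordinate, $s(x,t)=-e_n^T\Sigma_t^{-1}(x-a_t)$. Put $\tilde B_t=-F-g^2e_ne_n^T\Sigma_t^{-1}$. The mean error $\mu_k=\mathbb EX_k-a_{t_k}$ satisfies $\mu_K=0$ and
$$\mu_{k-1}=(I+h\tilde B_{t_k})\mu_k+(I-hF-e^{-hF})a_{t_k}.$$
With $\tilde\ell_k^T=e_1^T(I+h\tilde B_{t_1})\cdots(I+h\tilde B_{t_k})$, the bias of the output is
$$e_1^T\mu_0=-\frac{h^2}{2}\sum_{k=1}^K\tilde\ell_{k-1}^T\big(F^2+O(h)\big)a_{t_k}. \tag{10}$$

Lemma 2 gives $\|D_{t_*}\Sigma_t^{-1}D_{t_*}\|\le C/t_*$. Combine this with (1) and
$$\tfrac{d}{dt}\Sigma_t^{-1}=-\Sigma_t^{-1}F-F^T\Sigma_t^{-1}-g^2\Sigma_t^{-1}e_ne_n^T\Sigma_t^{-1}.$$
We obtain $\|\tilde B_t\|_{t_*}\le C/t_*$ and $\|\frac d{dt}\tilde B_t\|_{t_*}\le C/t_*^2$.

In the time variable $t/t_*$ and the norm $\|\cdot\|_{t_*}$, the product defining $\tilde\ell_k$ is thus an Euler approximation of a linear differential equation with bounded Lipschitz coefficients. The interval has length at most $U+1$ and the step tends to zero, so the approximation error is uniformly $o(1)$.

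As in (6), the first row of the exact solution is $\tilde m_t^T=\sigma^2a_t^T\Sigma_t^{-1}$. By (1), its first entry is bounded and its other entries are $o(1)$. Since $a_t=e_1+o(1)$, we obtain, uniformly for $k\le K$,
$$\tilde\ell_k=f_{t_k}e_1+o(1),\qquad f_t=\sigma^2a_t^T\Sigma_t^{-1}a_t\ge0 .$$
For $t\le t_*$, the Cauchy–Schwarz inequality with $y=e^{-tF^T}e_1$ gives
$$f_t\ge\frac{\sigma^2(y^Ta_t)^2}{y^T\Sigma_ty}=\frac{\sigma^2}{\sigma^2+g^2\int_0^t(e_1^Te^{-uF}e_n)^2du}\ge c .$$
Because $(F^2)_{11}=-\gamma_1^2$, equation (10) yields $e_1^T\mu_0\ge(c-o(1))ht_*$, with $c$ independent of $U$ and $d$.

The statistic $\sum_i(q_i-1)/(\sigma\sqrt d)$ is standard normal under the data. Under the restarted sampler it is Gaussian, with mean at least $c\Lambda_0-o(1)$. Comparing the probabilities that it exceeds this mean, and letting $\sigma\to0$, gives
$$\varepsilon\ge\int_0^{c\Lambda_0}\varphi(y)\,dy-C\Lambda_0U^{3/2-n}.$$
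Now let $U\to\infty$. Since $\varepsilon\le\varepsilon_0\le1/20$, it follows that $\Lambda_0\le C\varepsilon$. ∎
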